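# A short proof of the Ezquerro–Hernández theorem on the Halley method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ezquerro and Hernández proved that Halley's method converges in a Banach space when the second derivative is bounded, its oscillation is controlled by a function $\omega$, and the starting point satisfies two explicit inequalities. The R-order is then at least two, and at least $2+q$ if $\omega(tz)\leqslant t^q\omega(z)$ for $t\in[0,1]$ and some $q\in[0,1]$. We derive both statements, with the same radius and the same a priori error bounds, from one application of the mean value inequality and one induction. No system of recurrence relations is needed, and the inequalities at the starting point are relaxed.

*Keywords:* Halley's method; Banach space; Semilocal convergence; A priori error bounds; R-order of convergence

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $\Omega\subseteq X$ be nonempty, open and convex, and let $F:\Omega\to Y$ be twice Fréchet differentiable. Halley's method approximates a solution of

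$$F(x)=0 \tag{1}$$

by correcting the Newton step. With $\Gamma_n=F'(x_n)^{-1}$, it reads

$$
\begin{aligned}
y_n&=x_n-\Gamma_nF(x_n),\qquad H_n=\Gamma_nF''(x_n)(y_n-x_n),\\
x_{n+1}&=x_n+\left[I+\tfrac12H_n\right]^{-1}(y_n-x_n),\qquad n\geqslant0.
\end{aligned}\tag{2}
$$

The last line is often written in the equivalent form $x_{n+1}=y_n-\frac12H_n[I+\frac12H_n]^{-1}(y_n-x_n)$. A semilocal theorem deduces, from conditions on $F$ and $x_0$, that $\{x_n\}$ converges to a solution $x^*$. The convergence has R-order at least $\tau>1$ if $\|x^*-x_n\|\leqslant C\rho^{\tau^n}$ for some $C>0$, some $\rho\in(0,1)$ and all $n$ (see [9]).

The smoothness required in such theorems has been lowered in stages: from a bounded third derivative [11], to a Lipschitz continuous second derivative [1,2,12], and then to a Hölder continuous one [7]. Ezquerro and Hernández [4] covered all these cases by assuming that $F''$ is bounded and

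$$\|F''(x)-F''(y)\|\leqslant\omega(\|x-y\|),\qquad x,y\in\Omega, \tag{3}$$

where $\omega$ is nondecreasing and need not vanish at zero. Their main result, [4, Theorem 2.6], gives convergence from suitable starting points, with explicit error bounds of R-order two. In [4, Section 3] the order is raised to $2+q$ when $\omega(tz)\leqslant t^q\omega(z)$.

Their proof uses recurrence relations, a technique applied earlier to this method by Candela and Marquina [1]. It involves three auxiliary functions, three coupled scalar sequences and five lemmas, one of which is a system of eight relations. The scalar estimates are then redone for the order $2+q$. The later majorant arguments of Ling and Xu [8] and of Roubal and Valdman [10] do not recover the theorem, because their semilocal results need $F''$ to be at least locally Lipschitz continuous. The result of [10] for Hölder continuous $F''$ is local.

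The proof given here computes its constants once, at $x_0$, and never updates them. A single induction follows two quantities, the distance $\|x_n-x_0\|$ and the residual $\|\Gamma_0F(x_n)\|$, and compares them directly with the terms of the final error bound. A geometric sum controls the inverses $\Gamma_n$, and the remaining scalar work is the identity $\theta_{n+1}=\gamma\theta_n^{2+q}$ for an explicit sequence of powers of a constant $\gamma$. The coupled sequences and the lemmas on their monotonicity and decay therefore disappear, and order two is just the case $q=0$.

Several ingredients come from earlier work.

- The constants and the form of the error bounds are those of [4].
- Lemma 2.1 is the estimate that results from the integral identity [4, Lemma 2.2], which is adapted there from Chen, Argyros and Qian [2]. We prove the estimate directly, with a variant of the auxiliary function from the classical proof of Taylor's theorem. This proof does not need $F''$ to be continuous, which matters when $\omega(0)>0$.
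- Replacing $F$ by $\Gamma_0F$ is the affine invariance emphasized in [3]. Following the distance and the residual is customary in majorant proofs [6,8].

Section 2 contains the convergence and uniqueness theorems, and Section 3 reads off the R-order.

We write $B(x,\rho)$ and $\overline{B(x,\rho)}$ for the open and closed balls, and $F''(x)(u,v)$ for $(F''(x)u)v$. Only two standard facts are used.

- *The Banach lemma.* If $T$ is a bounded linear operator on $X$ and $\|I-T\|\leqslant\kappa<1$, then $T$ is invertible and $\|T^{-1}\|\leqslant1/(1-\kappa)$.
- *The mean value inequality.* If $\psi$ is a differentiable map from $[0,1]$ to a Banach space and $\|\psi'(t)\|\leqslant m(t)$ with $m$ continuous, then $\|\psi(1)-\psi(0)\|\leqslant\int_0^1m(t)\,dt$.

## 2. Semilocal convergence of the iteration

### 2.1. Conditions and an estimate for one step

Let $x_0\in\Omega$ be a point at which $F'(x_0)$ has a bounded inverse $\Gamma_0$. As in [4], we assume:

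- **(C1)** $\|\Gamma_0\|\leqslant\beta$;
- **(C2)** $\|\Gamma_0F(x_0)\|\leqslant\eta$;
- **(C3)** $\|F''(x)\|\leqslant M$ for $x\in\Omega$;
- **(C4)** inequality (3) holds for a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$;
- **(C5)** $\omega(tz)\leqslant\varphi(t)\omega(z)$ for $t\in[0,1]$ and $z>0$, where $\varphi:[0,1]\to[0,1]$ is continuous.

The choice $\varphi\equiv1$ is always possible. By the mean value inequality, (C3) gives, for $x,y\in\Omega$,

$$\|F'(x)-F'(y)\|\leqslant M\|x-y\|,\qquad \|F(x)-F(y)-F'(y)(x-y)\|\leqslant\tfrac M2\|x-y\|^2. \tag{4}$$

Put $A=\int_0^1(1-t)\varphi(t)\,dt$, $a=M\beta\eta$ and $b=\beta\eta\,\omega(\eta)$. Our condition on the starting point is

$$0<a<\frac12,\qquad Ab<\frac{2(1-a)(1-2a)}{2-a}. \tag{5}$$

Define the numbers

$$f=\frac2{2-a},\qquad \Delta=1-af,\qquad \gamma=\frac{Abf+\frac14a^2f^2}{\Delta^2},\qquad R=\frac f{1-\gamma\Delta}. \tag{6}$$

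Then $f=1+\frac12af$. Moreover, $\Delta=\frac{2-3a}{2-a}$ and $\gamma=\frac{a^2+2(2-a)Ab}{(2-3a)^2}$, so (5) gives $\Delta,\gamma\in(0,1)$.

Multiplying $[I+\frac12H_n](x_{n+1}-x_n)=y_n-x_n$ by $F'(x_n)$ shows that $x=x_n$, $u=y_n-x_n$ and $d=x_{n+1}-x_n$ satisfy

$$F(x)+F'(x)d+\tfrac12F''(x)(u,d)=0. \tag{7}$$

This equation is enough to bound the next residual.

**Lemma 2.1.** *Assume* (C3)–(C5). *Let $x,\,x+u,\,x+d\in\Omega$, suppose that* (7) *holds, and put $e=d-u$. If $s>0$ and $\|u\|\leqslant s$, then*

$$\|F(x+d)\|\leqslant A\,\omega(s)\,s\,\|d\|+\tfrac M2\|e\|\,(s+\|e\|).$$

**Proof.** For $t\in[0,1]$ let

$$\psi(t)=F(x+tu)+F'(x+tu)(d-tu)+\tfrac12(1-t)^2F''(x)(u,d).$$

Equation (7) says that $\psi(0)=0$. Since $d-tu=(1-t)d+te$,

$$
\begin{aligned}
\psi'(t)&=F''(x+tu)(u,d-tu)-(1-t)F''(x)(u,d)\\
&=(1-t)\big[F''(x+tu)-F''(x)\big](u,d)+tF''(x+tu)(u,e).
\end{aligned}
$$

Thus $\|\psi'(t)\|\leqslant(1-t)\varphi(t)\omega(s)s\|d\|+tMs\|e\|$, and the mean value inequality gives $\|\psi(1)\|\leqslant A\omega(s)s\|d\|+\frac M2s\|e\|$. By (4), $\psi(1)=F(x+u)+F'(x+u)e$ lies within $\frac M2\|e\|^2$ of $F(x+d)$. □

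### 2.2. The convergence theorem and the error bounds

Fix $q\in[0,1]$ such that

$$\omega(t\eta)\leqslant t^q\omega(\eta),\qquad 0<t\leqslant1. \tag{8}$$

This adds no restriction, since $q=0$ is admissible for every nondecreasing $\omega$.

**Theorem 2.2.** *Let $F:\Omega\subseteq X\to Y$ be twice Fréchet differentiable on the open convex set $\Omega$. Assume* (C1)–(C5), (5) *and $\overline{B(x_0,R\eta)}\subseteq\Omega$, and let $q\in[0,1]$ satisfy* (8). *Then iteration* (2) *is well defined and converges to a solution $x^*$ of* (1). *The points $x_n$, $y_n$ and $x^*$ lie in $\overline{B(x_0,R\eta)}$, and*

$$\|x^*-x_n\|\leqslant f\eta\,\gamma^{\frac{(2+q)^n-1}{1+q}}\,\frac{\Delta^n}{1-\gamma^{(2+q)^n}\Delta},\qquad n\geqslant0. \tag{9}$$

**Proof.** Replace $F$, $\beta$, $M$, $\omega$ by $\Gamma_0F$, $1$, $\beta M$, $\beta\omega$. This preserves the hypotheses, the solutions, the iterates and the numbers $a$ and $b$. We may therefore assume

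$$F'(x_0)=I,\qquad\|F(x_0)\|\leqslant\eta,\qquad M=a/\eta,\qquad\omega(\eta)=b/\eta.$$

Set

$$\theta_n=\gamma^{\frac{(2+q)^n-1}{1+q}}\in(0,1],\qquad s_n=\eta\Delta^n\theta_n,$$

so that $\theta_{n+1}=\gamma\theta_n^{2+q}$. The ratios $s_{k+1}/s_k=\gamma^{(2+q)^k}\Delta$ are less than one and decrease with $k$. Hence

$$f\sum_{k\geqslant n}s_k\leqslant\frac{fs_n}{1-\gamma^{(2+q)^n}\Delta}. \tag{10}$$

The right-hand side is the bound in (9), and it equals $R\eta$ when $n=0$.

We show by induction that $x_n$ is defined, belongs to $\Omega$, and satisfies

$$\|x_n-x_0\|\leqslant f\sum_{k<n}s_k,\qquad\|F(x_n)\|\leqslant\Delta^ns_n. \tag{11}$$

This holds for $n=0$. Suppose that it holds for some $n$. From (4) and $af=1-\Delta$,

$$\|I-F'(x_n)\|\leqslant M\|x_n-x_0\|\leqslant af\sum_{k<n}\Delta^k=1-\Delta^n.$$

By the Banach lemma, $\Gamma_n$ exists and $\|\Gamma_n\|\leqslant\Delta^{-n}$. For $u=y_n-x_n$ we obtain

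$$\|u\|\leqslant s_n,\qquad\|H_n\|\leqslant\Delta^{-n}Ms_n=a\theta_n\leqslant a.$$

By the Banach lemma again, $I+\frac12H_n$ has an inverse of norm at most $f$, so $x_{n+1}$ is defined. The vectors $d=x_{n+1}-x_n$ and $e=d-u=-\frac12H_nd$ satisfy

$$\|d\|\leqslant fs_n,\qquad\|e\|\leqslant\tfrac12af\theta_ns_n,\qquad s_n+\|e\|\leqslant fs_n. \tag{12}$$

In particular, both $y_n$ and $x_{n+1}$ lie within $f\sum_{k\leqslant n}s_k\leqslant R\eta$ of $x_0$, and so in $\Omega$. This gives the first inequality of (11) for $n+1$.

For the second, (8) yields $\omega(s_n)\leqslant\omega(\theta_n\eta)\leqslant\theta_n^q\,b/\eta$. Lemma 2.1, (12) and $\theta_n\leqslant\theta_n^q$ now give

$$
\|F(x_{n+1})\|\leqslant\Big(Abf\,\theta_n^q+\tfrac14a^2f^2\,\theta_n\Big)\frac{s_n^2}\eta
\leqslant\gamma\Delta^2\theta_n^q\,\frac{s_n^2}\eta
=\eta\Delta^{2n+2}\gamma\theta_n^{2+q}=\Delta^{n+1}s_{n+1}.
$$

The induction is complete.

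Since $\|x_{k+1}-x_k\|\leqslant fs_k$ for every $k$, inequality (10) shows that $\{x_n\}$ converges to a point $x^*$ satisfying (9). The case $n=0$ places $x^*$ in $\overline{B(x_0,R\eta)}\subseteq\Omega$. Finally, $F(x_n)\to0$ by (11), so $F(x^*)=0$. □

**Remark 2.3.** Theorem 2.2 contains [4, Theorem 2.6]. In the notation of that paper, $a=a_0$, $b=b_0$ and

$$f=f(a_0),\qquad\Delta=1/g(a_0),\qquad Ab+\tfrac14a^2f=h(a_0,b_0).$$

It follows that $\gamma\Delta=c_0$ and $\gamma=a_1/a_0$, so $\gamma$, $\Delta$ and $R$ are the same numbers in both papers. With $q=0$, (9) becomes

$$\|x^*-x_n\|\leqslant f\eta\,\gamma^{2^n-1}\frac{\Delta^n}{1-\gamma^{2^n}\Delta},$$

which is the bound of [4, Theorem 2.6]. The starting condition in [4] is

$$0<a<\frac{3-\sqrt5}2,\qquad Ab<\frac{2(a^2-3a+1)}{2-a}.$$

It implies (5), because $\frac{3-\sqrt5}2<\frac12$ and $(1-a)(1-2a)=(a^2-3a+1)+a^2$.

### 2.3. The region of uniqueness

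For completeness we include [4, Theorem 2.8], with the usual argument.

**Theorem 2.4.** *Assume* (C1) *and* (C3) *with $M>0$, and let $x^*\in\Omega$ be a solution of* (1) *with $\|x^*-x_0\|\leqslant R\eta$. Then* (1) *has no other solution in $B\big(x_0,\frac2{M\beta}-R\eta\big)\cap\Omega$.*

**Proof.** Let $z$ be a solution in this set, and put $z_t=(1-t)x^*+tz$. By (4),

$$\|I-\Gamma_0F'(z_t)\|\leqslant M\beta\big((1-t)\|x^*-x_0\|+t\|z-x_0\|\big).$$

The mean value inequality for $t\mapsto z_t-\Gamma_0F(z_t)$ gives

$$\|z-x^*\|\leqslant\tfrac{M\beta}2\big(\|x^*-x_0\|+\|z-x_0\|\big)\,\|z-x^*\|.$$

The coefficient on the right is less than one, so $z=x^*$. □

The solution found in Theorem 2.2 belongs to this region, since $M\beta R\eta=(1-\Delta)/(1-\gamma\Delta)<1$.

## 3. On the R-order of the iteration

The order can be read directly from the error bound.

**Corollary 3.1.** *Under the hypotheses of Theorem* 2.2, *Halley's method has R-order at least $2+q$, and in particular at least two.*

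**Proof.** Put $\rho=\gamma^{1/(1+q)}\in(0,1)$. By (9), $\|x^*-x_n\|\leqslant(R\eta/\rho)\,\rho^{(2+q)^n}$ for all $n\geqslant0$. □

The Hammerstein equations of mixed type that motivate [4] lead to $\omega(z)=\sum_{i=1}^mL_iz^{p_i}$, with $L_i\geqslant0$ and $p_i\in[0,1]$. Here (C5) and (8) hold with $q=\min_ip_i$ and $\varphi(t)=t^q$. Then $A=\frac1{(1+q)(2+q)}$, and (9) is the error bound of [4, Section 3]. Under the hypotheses of Theorem 2.2, the Hölder case $\omega(z)=Lz^p$ thus has R-order at least $2+p$, and the Lipschitz case has R-order at least three.

**Remark 3.2.** Under (C1)–(C3) alone one may take $\omega\equiv2M$ and $\varphi\equiv1$. Then $Ab=a$, and (5) reduces to $0<a<(4-\sqrt6)/5$. No novelty is claimed for this special case; compare [5].

**Remark 3.3.** The bound $a<\frac12$ in (5) cannot be relaxed. Take $F(x)=\frac a2x^2-x+1$ on $\mathbb R$ and $x_0=0$, so that $\beta=\eta=1$, $M=a$ and $\omega\equiv0$. For $a>\frac12$ there is no solution. For $a=\frac12$ the iterates are $x_n=2-2\cdot3^{-n}$, which converge only linearly.
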